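# Every Orthogonal Tensor Traps Overparameterized PARAFAC: Near-Tight Width Limits for Batch and Streaming Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** PARAFAC solvers are routinely run with more components than the rank $R$ of the data, in the hope that the surplus makes local search reliable. For a $d$-way array, $R^{d-1}$ components always leave a descent path to an exact fit. This paper shows that even the most favorable data need essentially that many. For large $R$, every orthogonal tensor of rank $R$ has, at every width up to $R^{d-1}/\mathrm{polylog}\,R$, a local minimum that misses almost all of its energy and admits no descent path. For equal weights the minimum is nondegenerate. It persists for Gaussian factors of polynomially large dimension, and it traps the online stochastic-gradient tracker for incomplete tensor slices. In addition, for every tensor with linearly independent factors, any sufficiently weak coercive penalty leaves a local minimum with $R^{d-1}/\mathrm{polylog}\,R$ active components. All results stem from an explicit, long and locally rigid decomposition of the unit tensor.

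## I. Introduction

When the slices of a data cube arrive sequentially and incomplete, a compact way to summarize them is to maintain PARAFAC factor matrices with $\hat R$ columns. The rank $R$ is seldom known, so the *width* $\hat R$ is overestimated. Mardani, Mateos and Giannakis [1] developed trackers of this kind for matrices and tensors. Their matrix trackers attain the batch nuclear-norm optimum under a qualification condition in the spirit of [2]. Their tensor tracker is only claimed to reach stationary points, with the suggestion that any $\hat R\ge R$ will serve once the penalty of [3] is tuned.

This leaves a basic question: how wide must the model be before a local minimum can be trusted? Width $R^{d-1}$ always leaves a way down, but it stores a full Tucker core and forfeits the parsimony of PARAFAC. One would hope that orthogonal tensors, or the Gaussian model simulated in [1], need far less. The answer given here is that they do not.

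**Relation to prior work.** Descent paths at large width are provided by [4], [5]. The closest lower bound is that of Wang et al. [6]. They construct a symmetric tensor with a bad local minimum at large widths, and note that a path of constant cost leads out of it. Randomly initialized alternating least squares (ALS) succeeds at width $O(R^2)$ [7]. Whether less suffices was posed as an open problem; see [8] for its statement and partial results. Orthogonal tensors are the standard tractable case. Tailored objectives for them have no spurious minima [9], and a modified gradient flow decomposes them from small initialization [10].

The decomposition built below is *two-orthogonal* in the sense of [11], [12]. Example 2.15 of [12] already shows that a unit tensor can have a long decomposition of this kind. The new requirement here is rigidity. Its proof uses character sums that Chung and Katz employed for expanders [13], [14]. It also passes from linear to affine expansion, a theme of [15].

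**Contributions.** The lower bounds hold instance by instance, with no freedom to design the data.

- Every orthogonal tensor has a trap at every width up to $R^{d-1}/\mathrm{polylog}\,R$, which is tight up to the logarithms. Near the unit tensor the trap is nondegenerate (Proposition 2).
- Every tensor with independent factors has exact fits of almost that length which cannot be continuously pruned. They yield local minima of the penalized cost (Proposition 3).
- The tracker of [1], with constant penalty weights, is trapped on Gaussian data from an open set of initial points, even when most entries are missing (Proposition 4).

*Notation:* The symbols $(\cdot)'$, $\circ$ and $\odot$ denote transposition, outer product and Hadamard product. Norms are Euclidean for vectors, tensors and factor matrices, and spectral for operators. Logarithms are binary. The order $d\ge3$ is fixed, and constants may depend on it.

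## II. Preliminaries and Problem Statement

Let $\mathcal T=\sum_{r=1}^R u_r^1\circ\cdots\circ u_r^d$ be a real tensor of arbitrary dimensions. Three increasingly favorable models will be considered. In each mode $m$, the vectors $u_1^m,\dots,u_R^m$ are

- **(A1)** linearly independent;
- **(A2)** nonzero and mutually orthogonal (an *orthogonal tensor*); or
- **(A3)** orthonormal (a *unit tensor*).

With $\Theta=\{a_r^m\}$, the fitting problem is

$$
\text{(P1)}\qquad \min_\Theta\ f(\Theta):=\tfrac12\|\mathcal T-\hat{\mathcal T}(\Theta)\|^2,\qquad 
\hat{\mathcal T}(\Theta):=\sum_{r=1}^{\hat R}a_r^1\circ\cdots\circ a_r^d .
$$

A *trap* is a local minimum with $f>0$ from which no continuous path of nonincreasing cost reaches a smaller value.

The directions $\delta_r^m=c_r^ma_r^m$ with $\sum_mc_r^m=0$ are called *rescalings*. A local minimum is *nondegenerate* if all its columns are nonzero and the kernel of its Hessian consists of the rescalings only. If its cost is positive, such a minimum is a trap. It also attracts nearby ALS iterates [16].

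The following benchmark adapts a standard argument [5].

**Proposition 1.** *If $\hat R\ge R^{d-1}$, a path of nonincreasing cost joins every $\Theta$ to an exact fit.*

*Proof.* One mode at a time, shrink to zero the part of each $a_r^m$ orthogonal to the span of the true factors. This does not increase $f$. The products $a_r^1\circ\cdots\circ a_r^{d-1}$ now lie in a space of dimension at most $\hat R$.

If they do not span it, they satisfy a linear relation with coefficients $c_r$, say with $c_1=1$. Moving $a_r^d$ to $a_r^d-c_ra_1^d$ preserves $\hat{\mathcal T}$ and annihilates $a_1^d$. The other columns of the first component can then be moved so as to enlarge the span. Once the span is full, linear least squares in the last mode reaches $f=0$. ∎

## III. A Long and Rigid Decomposition of the Unit Tensor

### A. Construction

Let $L\ge d$ be a power of two and $N\ge3$ an odd integer. Let $\mathbb F\subset\mathbb K$ be the fields with $L$ and $Q=L^N$ elements. Write $\psi$ for the canonical additive character of $\mathbb F$, and $\Psi(x)=\psi(\mathrm{Tr}\,x)$, where $\mathrm{Tr}:\mathbb K\to\mathbb F$ is the trace. Both take values $\pm1$.

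Fix $\theta$ with $\mathbb K=\mathbb F(\theta)$, and $p\in\mathbb F^d$ with distinct entries. Define

$$
V=\mathbb F\times\mathbb K,\qquad G=\mathbb F\times(\mathbb K^d/\mathbb K\mathbf 1),\qquad n=|V|=LQ,\qquad k=|G|=n^{d-1}/L^{d-2},
$$

and, with $e_m$ the $m$-th coordinate vector,

$$
g_m:V\to G,\qquad g_m(i,x)=(i,\ xe_m+ix\theta^{-1}p).
$$

For $s\in G$, let $H_s$ be the set of tuples $(v_1,\dots,v_d)\in V^d$ with $\sum_mg_m(v_m)=s$.

To describe $H_s$, select any two modes and call them 1 and 2. Replacing $p$ by $(p-p_1\mathbf 1)/(p_2-p_1)$ and $\theta$ by $\theta/(p_2-p_1)$ leaves all $g_m$ unchanged. So assume $p_1=0$ and $p_2=1$, and represent $s=(s_0,(s_1,\dots,s_d))$ with $s_1=0$. Put $v_m=(i_m,x_m)$ and $\sigma=\theta^{-1}\sum_mi_mx_m$. The tuples of $H_s$ are exactly the solutions of

$$
\sum_mi_m=s_0,\qquad x_m=x_1+p_m\sigma+s_m,\qquad \Delta\sigma=s_0x_1+\sum_mi_ms_m, \tag{1}
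$$

where $\Delta:=\theta+\sum_mi_mp_m\notin\mathbb F$. Hence $x_1$ and the $i_m$ determine the tuple. In any mode, each $v\in V$ therefore occurs in exactly $L^{d-2}$ tuples of $H_s$.

Consider the orthonormal basis

$$u_{\eta,x}(i,x')=L^{-1/2}\psi(\eta i)\,\mathbb 1\{x'=x\},\qquad(\eta,x)\in\mathbb F\times\mathbb K,$$

of $\mathbb R^V$, and the unit tensor $\mathcal I=\sum_{\eta,x}u_{\eta,x}\circ\cdots\circ u_{\eta,x}$. In this section, "diagonal" and "support" refer to this basis.

The characters of $G$ are $\chi_{\eta,\xi}(s)=\psi(\eta s_0)\Psi(\sum_m\xi_ms_m)$, where $\eta\in\mathbb F$, $\xi\in\mathbb K^d$ and $\sum_m\xi_m=0$. With $\zeta:=\theta^{-1}\sum_m\xi_mp_m$, define unit vectors $a_\chi^m(v):=n^{-1/2}\chi(g_m(v))$. Explicitly,

$$
a_\chi^m=Q^{-1/2}\sum_{x\in\mathbb K}\Psi(\xi_mx)\,u_{\eta+\mathrm{Tr}(\zeta x),\,x}. \tag{2}
$$

Their support $S_\chi$ has $Q$ elements and does not depend on $m$. Put $\mathcal Z_\chi=a_\chi^1\circ\cdots\circ a_\chi^d$ and $w=\sqrt{n/k}$.

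**Lemma 1.** *(i) $\mathcal I=w\sum_\chi\mathcal Z_\chi$.*

*(ii) If $\chi\ne\chi'$, then $\langle a_\chi^m,a_{\chi'}^m\rangle=0$ in at least two modes.*

*(iii) If $\chi\ne\chi'$, the product of these inner products over any $d-2$ modes has magnitude at most $1/L$.*

*Proof.* By (1), $H_0$ consists of the tuples with $\sum_m i_m=0$ and $x_1=\dots=x_d$. Its indicator is thus $L^{d/2-1}\mathcal I$. By orthogonality of characters it also equals $n^{d/2}k^{-1}\sum_\chi\mathcal Z_\chi$. This gives (i).

The sum of any $d-1$ of the maps $g_m$ takes every value in $G$ equally often. So the product of the inner products over any $d-1$ modes vanishes, which gives (ii).

Let $\chi\chi'=\chi_{\eta,\xi}$. The $m$-th inner product is the average of $\psi(\eta i)\Psi((\xi_m+i\zeta)x)$ over $V$. Its magnitude is at most $1/L$ unless $\eta=\xi_m=\zeta=0$. If that happens in $d-2$ modes, the equations $\sum\xi_m=\sum\xi_mp_m=0$ force $\xi=0$, so that $\chi=\chi'$. ∎

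### B. Rigidity

Let $J$ be the differential of $\sum_\chi\mathcal Z_\chi$ with respect to the columns:

$$J\delta=\sum_{\chi,m}a_\chi^1\circ\cdots\circ\delta_\chi^m\circ\cdots\circ a_\chi^d .$$

Apply the isometric change of variables

$$\delta_\chi^m(v)=k^{-1/2}\sum_{s\in G}\chi(s+g_m(v))\,\phi_s^m(v).$$

The entry of $J\delta$ at a tuple of $H_s$ becomes $L^{1-d/2}\sum_m\phi_s^m(v_m)$. Consequently,

$$
\|J\delta\|^2=\sum_{s\in G}\Big[\sum_m\|\phi_s^m\|^2+\sum_{m\ne m'}\langle\phi_s^m,P_s^{mm'}\phi_s^{m'}\rangle\Big], \tag{3}
$$

where $(P_s^{mm'}\phi)(v)$ averages $\phi(v_{m'})$ over the tuples of $H_s$ with $v_m=v$.

Let $\mathcal Y_s\subset\mathbb R^V$ be spanned by the constants and by the indicators of those sets $\mathbb F\times\{x\}$ for which $s=(s_0,s_0x\theta^{-1}p)$. The key estimate is the following; its proof is in the Appendix.

**Lemma 2.** *There is $C_d\ge16d$ such that, if $L\ge C_dN^2$, every $P_s^{mm'}$ fixes $\mathcal Y_s$ pointwise and has norm at most $1/(4d)$ on $\mathcal Y_s^\perp$.*

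Assume $L\ge C_dN^2$ from now on, and consider directions of the form

$$
\delta_\chi^m=(c_\chi^m+D^m)a_\chi^m,\qquad c_\chi^m\in\mathbb R,\quad D^m\ \text{diagonal}. \tag{4}
$$

Let $\mathcal K$ consist of those with $\sum_mc_\chi^m=0$ and $\sum_mD^m=0$. Let $\mathcal E$ consist of those in which $c_\chi^m$ and $D^m$ do not depend on $m$.

**Lemma 3.** *The kernel of $J$ is $\mathcal K$, and $J'J=dI$ on $\mathcal E$. On $(\mathcal K\oplus\mathcal E)^\perp$ one has $\|J'J-I\|\le1/4$.*

*Proof.* The directions $c_\chi a_\chi^m$ correspond to constant functions $\phi_s^m$. Diagonal operators are spanned by

$$(D_{j,x}\phi)(i,x')=\mathbb 1\{x'=x\}\,\phi(i+j,x).$$

Now $g_m(i+j,x)=g_m(i,x)+s$ with $s=(j,jx\theta^{-1}p)$. So the direction $D_{j,x}a_\chi^m$ corresponds to $\sqrt{k/n}$ times the indicator of $\mathbb F\times\{x\}$, placed at that $s$.

Neither correspondence depends on $m$. Thus (4) describes exactly the directions with all $\phi_s^m\in\mathcal Y_s$. On them, (3) equals $\sum_s\|\sum_m\phi_s^m\|^2$, which gives the eigenvalues $0$ and $d$. The orthogonal complement is invariant because $(P_s^{mm'})'=P_s^{m'm}$, and there Lemma 2 bounds the cross terms. ∎

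### C. Omitting terms creates a nondegenerate minimum

Besides rescalings, the decomposition can move only through the symmetries $e^{D^1}\otimes\cdots\otimes e^{D^d}$ of $\mathcal I$. Leaving a small residual removes this freedom.

Let $\mathcal O$ consist of the $L$ characters $\chi_{\eta,0}$ and one character $\chi_*$ with $\zeta\ne0$. The supports of the former partition the basis, and $S_{\chi_*}$ meets each of them in $Q/L$ elements.

**Lemma 4.** *For $\mathcal T=\mathcal I$, the columns $\{w^{1/d}a_\chi^m:\chi\notin\mathcal O\}$ form a nondegenerate local minimum of width $k-L-1$. The nonzero eigenvalues of its Hessian are at least $n^{-O(1)}$.*

*Proof.* The residual is $w\mathcal Z$ with $\mathcal Z=\sum_{\chi\in\mathcal O}\mathcal Z_\chi$. By Lemma 1(ii), the gradient vanishes.

Write a direction as $w^{1/d}\delta$ with $\delta=\kappa+y$. Here $\kappa$ is the restriction of an element (4) of $\mathcal K$ to $\chi\notin\mathcal O$, and $y$ is orthogonal to all such restrictions. Extended by zero on $\mathcal O$, $y$ is orthogonal to $\mathcal K$.

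The curve $e^{\tau(c_\chi^m+D^m)}(a_\chi^m+\tau y_\chi^m)$ has velocity $\delta$. Let $D$ act on tensors as the sum of the $D^m$ in their respective modes. Since $e^{\tau D}\mathcal I=\mathcal I$, the residual along the curve is

$$we^{\tau D}\big(\mathcal Z-\tau Jy-\tau^2q(y)\big)+O(\tau^3),$$

where $q(y)$ collects the terms with two perturbed modes. Expanding its squared norm shows that the Hessian form equals $w^2h$, with

$$
h=2\|D\mathcal Z\|^2-4\langle D\mathcal Z,Jy\rangle+\|Jy\|^2-2\langle\mathcal Z,q(y)\rangle. \tag{5}
$$

Let $\bar D_\chi^m$ be the mean of $D^m$ on $S_\chi$. Put $\omega_\chi^m=(D^m-\bar D_\chi^m)a_\chi^m$ for $\chi\in\mathcal O$, and $\omega_\chi^m=0$ otherwise. Then $D\mathcal Z=J\omega$. The four terms of (5) are bounded in turn.

*First term.* Split $\omega=\omega_\circ+\omega_*$, where $\omega_*$ is the part at $\chi_*$. Since $\omega_\chi^m\perp a_\chi^m$ and the supports $S_{\chi_{\eta,0}}$ are disjoint, $J$ preserves the norm of each part. The tensor $J\omega_\circ$ is supported on $\bigcup_\eta S_{\chi_{\eta,0}}^d$. Each of the $d$ summands of $J\omega_*$ has a fraction $L^{1-d}$ of its energy there. Hence

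$$\|J\omega\|^2\ge(1-\sqrt d/L)\|\omega\|^2\ge\tfrac{15}{16}\|\omega\|^2 .$$

*Second term.* The squared entries in (2) do not depend on $m$, and $\sum_m(D^m-\bar D_\chi^m)=0$. Therefore $\omega\perp\mathcal E$. Also $y\perp\mathcal K$ and $\omega\perp y$. Lemma 3 gives

$$|\langle J\omega,Jy\rangle|=|\langle\omega,(J'J-I)y\rangle|\le\tfrac14\|\omega\|\|y\| .$$

*Third term.* Lemma 3 gives $\|Jy\|^2\ge\frac34\|y\|^2$.

*Fourth term.* In each mode the vectors $a_{\chi_{\eta,0}}^m$ are orthonormal. By Lemma 1(iii), a given $\chi\notin\mathcal O$ and pair $m<m'$ contribute at most $(2/L)\|y_\chi^m\|\|y_\chi^{m'}\|$ to $|\langle\mathcal Z,q(y)\rangle|$. Thus $2|\langle\mathcal Z,q(y)\rangle|\le(2d/L)\|y\|^2\le\frac18\|y\|^2$.

Altogether,

$$h\ge\tfrac{15}8\|\omega\|^2-\|\omega\|\|y\|+\tfrac58\|y\|^2\ge\|\omega\|^2+\tfrac14\|y\|^2 .$$

Two entries of $D^m$ in one omitted support differ by at most $\sqrt{2Q}\,\|\omega^m\|$, and any two basis elements are linked by three such supports. So the distance from $\delta$ to the rescalings is at most $\|y\|+\sqrt{18kQ}\,\|\omega\|$. Its square is at most $(4+18kQ)h$. ∎

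## IV. Performance Limits

Define

$$W(R):=\big(R/\log^{4d}R\big)^{d-1}.$$

Throughout, $R\ge R_0$ for a sufficiently large $R_0=R_0(d)$.

### A. Assembling blocks

Suppose each mode is split into orthogonal subspaces $U_0^m,U_1^m,\dots$, and $\mathcal T=\sum_l\mathcal T_l$ with $\mathcal T_l\in U_l^1\otimes\cdots\otimes U_l^d$. For each $l\ge1$, take a group of components inside these subspaces that is stationary for $\mathcal T_l$. Leave $\mathcal T_0$ unfitted. Split each perturbation $\delta_r^m$ into its part inside the group's subspace and an outside part $\tilde\delta_r^m$.

**Lemma 5.** *The union of the groups is stationary for $\mathcal T$. Its Hessian form is the sum of the groups' own forms on the inside parts, plus*

$$
\sum_{l\ge1}\sum_m\Big\|\sum_{r\in\text{group }l}a_r^1\circ\cdots\circ\tilde\delta_r^m\circ\cdots\circ a_r^d\Big\|^2. \tag{6}
$$

*Proof.* The residual is block diagonal. Since $d\ge3$, each first- or second-order term of $\hat{\mathcal T}$ retains an unperturbed column. Its inner product with the residual therefore involves inside parts only. The tensors in (6) are orthogonal to one another and to all diagonal blocks. ∎

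For the groups of Section III, Lemma 1(ii) reduces each norm in (6) to $w^{2-2/d}\sum_r\|\tilde\delta_r^m\|^2$.

Now let $\mathcal T$ satisfy (A1). Choose disjoint sets of $n=L^{N+1}$ true terms, where $N$ may vary between sets. Replace each set by the linear image of Lemma 1(i), and keep the other terms. This is an exact fit. Let $\mathcal M$ be its orbit under

$$a_r^m\mapsto e^{c_r^m+D^m}a_r^m,\qquad\sum_mc_r^m=0,\quad\sum_mD^m=0,$$

with $D^m$ diagonal in the basis of true factors.

**Lemma 6.** *$\mathcal M$ is a closed connected manifold of exact fits with no zero column. Near each of its points, $f(\Theta)\ge c\,\mathrm{dist}(\Theta,\mathcal M)^2$ for some $c>0$.*

*Proof.* The claims are unaffected by invertible linear maps in each mode, so assume (A3). In the basis of true factors, the zeros and signs of the columns are constant on $\mathcal M$. The logarithms of the nonzero magnitudes fill an affine space. Thus $\mathcal M$ is a connected embedded manifold.

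The product over the modes of corresponding nonzero entries is constant. Along a bounded sequence no such entry can approach zero, so $\mathcal M$ is closed.

By Lemmas 3 and 5, the kernel of the differential of $\hat{\mathcal T}$ at the base point is the tangent space of $\mathcal M$. The group action carries this to every point of $\mathcal M$, and the inequality follows. ∎

It remains to count. Let $L$ be the least power of two with $L\ge C_d\log^2R$. For each odd $N\ge3$, fix an integer $k_N$ between $\frac12L^{N(d-1)+1}$ and $L^{N(d-1)+1}$. Greedily write a given $K\le W(R)$ as a sum of numbers $k_N$ and a remainder smaller than $L^{3d-2}$.

Each $k_N$ is used fewer than $2L^{2d-2}$ times. Every $N$ that is used satisfies $L^N\le K^{1/(d-1)}$. In particular $N\le\log R$, so Lemma 2 applies. The block dimensions $L^{N+1}$ and the remainder add up to at most

$$
4L^{2d-1}K^{1/(d-1)}+L^{3d-2}=O(R/\log^2R). \tag{7}
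$$

### B. Orthogonal and nearly orthogonal tensors

**Proposition 2.** *There is $C=C(d)$ such that the following holds for every width $1\le\hat R\le W(R)$.*

*(a) Under (A2), problem (P1) has a trap $\Theta$ with*

$$
\|\mathcal T-\hat{\mathcal T}(\Theta)\|^2\ge(1-1/\log R)\,\|\mathcal T\|^2. \tag{8}
$$

*(b) For any tensor within distance $R^{-C}$ of a unit tensor of rank $R$, problem (P1) has a nondegenerate local minimum satisfying (8).*

*Proof.* (a) Expand $K=\hat R$ with $k_N=k$, and realize the remainder by single true terms. Assign the blocks and single terms to the true terms of smallest norm. Call the sum of these $\mathcal T_1$, and put $\mathcal T_0=\mathcal T-\mathcal T_1$. Let $\mathcal M$ be the manifold of Lemma 6 for $\mathcal T_1$. Then

$$
f=\tfrac12\|\mathcal T_0\|^2+\tfrac12\|\mathcal T_1-\hat{\mathcal T}\|^2-\langle\mathcal T_0,\hat{\mathcal T}\rangle .
$$

On $\mathcal M$, all columns are orthogonal to the factors of $\mathcal T_0$. The last term is therefore locally $O(\mathrm{dist}(\Theta,\mathcal M)^d)$, and the middle term dominates it.

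So $f$ is constant on $\mathcal M$ and strictly larger at nearby points outside it. As $\mathcal M$ is closed, no path of nonincreasing cost leaves it. Inequality (8) follows from (7).

(b) First assume (A3). Expand $\hat R$ with $k_N=k-L-1$. Use Lemma 4 for the blocks and single true terms for the remainder. Lemma 5 yields a nondegenerate minimum $\Theta_0$ whose nonzero Hessian eigenvalues are at least $R^{-O(1)}$. By (7), its squared residual is at least $R-O(R/\log^2R)$.

Consider the subspace

$$\mathcal N=\{\delta:\langle\delta_r^m,a_r^m\rangle=0\ \text{for all } r \text{ and } m<d\}.$$

The columns of each component of $\Theta_0$ have equal norms, between $1/R$ and $1$. Hence every $\delta\in\mathcal N$ is at distance at least $\|\delta\|/\sqrt d$ from the rescalings, and the Hessian is at least $R^{-O(1)}$ on $\mathcal N$.

On the unit ball around $\Theta_0$, the first three derivatives of $f$ and $\hat{\mathcal T}$ are bounded by $R^{O(1)}$, whatever the ambient dimensions. Moving $\mathcal T$ by $R^{-C}$ changes the gradient and Hessian by at most $R^{O(1)-C}$. For large $C$, the perturbed cost is therefore strongly convex on a ball of inverse polynomial radius in $\Theta_0+\mathcal N$, with an interior minimizer.

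The rescalings at this minimizer complement $\mathcal N$, and $f$ is invariant under rescaling. So it is a nondegenerate local minimum in the full space. Inequality (8) survives the perturbation. ∎

**Remark 1 (Gaussian factors).** Let the factor matrices be $M\times R$ with i.i.d. $\mathcal N(0,1/M)$ entries. With probability at least $1-2de^{-R/2}$, all their singular values lie within $2\sqrt{R/M}$ of one [17]. Then $\mathcal T$ is within $O(R/\sqrt M)$ of a unit tensor. Part (b) applies once $M$ exceeds a fixed power of $R$.

### C. Arbitrary independent factors

Penalties are added to (P1) in order to switch off surplus components. The Frobenius penalty of [1], [3] is one example. Another is $\sum_{r,m}\|a_r^m\|^d$, for which a local minimum with a vanishing component is global [4]. The next result requires no orthogonality, incoherence or conditioning.

**Proposition 3.** *Assume (A1), and let $K$ be an integer with $2R\le K\le W(R)$. There is a width $\hat R\in[K-\log^{6d}R,\,K]$ with the following properties.*

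*(a) The set of exact fits has a connected component $\mathcal M$ on which all $\hat R$ components are nonzero.*

*(b) Let $\Phi\ge0$ be any continuous coercive penalty. For all sufficiently small $\lambda>0$, the cost $f+\lambda\Phi$ has a local minimum $\Theta_\lambda$ that approaches a compact subset of $\mathcal M$ as $\lambda\to0$. If the exact fits of least penalty have at most $R$ nonzero components, then $\Theta_\lambda$ is not global for small $\lambda$.*

*Proof.* Expand $K-R$ with $k_N=k-n$ and discard the remainder. By (7) there are enough true terms for the blocks. Keep all the other true terms. Lemma 6 gives (a).

Let $\Phi^*$ be the minimum of $\Phi$ on $\mathcal M$. It is attained on a compact set $\mathcal M^*$. Choose a compact neighborhood of $\mathcal M^*$ in which all exact fits belong to $\mathcal M$, and let $\Theta_\lambda$ minimize $f+\lambda\Phi$ over it. Then

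$$f(\Theta_\lambda)+\lambda\Phi(\Theta_\lambda)\le\lambda\Phi^* .$$

Every limit point as $\lambda\to0$ thus lies in $\mathcal M^*$. So $\Theta_\lambda$ is eventually interior, and hence a local minimum. Its value is $\lambda(\Phi^*+o(1))$. Under the last hypothesis, some exact fit has penalty strictly below $\Phi^*$ and attains a smaller value. ∎

Thus, whenever the penalty reveals the rank at the global optimum, it also has a suboptimal local minimum that grossly overstates the rank.

## V. Online Tensor Decomposition with Missing Entries

Let $d=3$. Up to scaling, the noiseless version of the model simulated in [1] generates slices

$$X_t=A_\star\,\mathrm{diag}(\gamma_t)B_\star' .$$

Here $A_\star,B_\star\in\mathbb R^{M\times R}$ have i.i.d. $\mathcal N(0,1/M)$ entries, and the $\gamma_t$ are i.i.d. $\mathcal N(0,I_R)$. Independent masks $\Omega_t$ reveal each entry with probability $\pi$. For $\Theta=(A,B)$ with $\hat R$ columns, put

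$$
\ell_t(\Theta)=\min_\gamma\Big\{\frac1{2\pi}\big\|\Omega_t\odot(X_t-A\,\mathrm{diag}(\gamma)B')\big\|^2+\frac\lambda2\|\gamma\|^2\Big\}+\frac\lambda2\|\Theta\|^2 .
$$

The recursion $\Theta[t+1]=\Theta[t]-\mu_t\nabla\ell_t(\Theta[t])$ is Algorithm 3 of [1] with constant penalty weights. The stepsizes $\mu_t>0$ are deterministic, and $\sum_t\mu_t=\infty$ is allowed.

**Proposition 4.** *Fix $R\ge R_0$, $\hat R\le W(R)$, and a sufficiently small $\lambda>0$. Let $M\to\infty$ with $\pi M/\log M\to\infty$. With probability tending to one over $A_\star$ and $B_\star$, there is a nonempty open set $\mathcal U$ with the following property. For every $\epsilon>0$, if $\Theta[0]\in\mathcal U$ and $\sum_t\mu_t^2$ is sufficiently small, then with probability at least $1-\epsilon$ all iterates satisfy*

$$
\mathbb E\min_\gamma\|X-A[t]\,\mathrm{diag}(\gamma)B'[t]\|^2\ge(1-2/\log R)\,\mathbb E\|X\|^2, \tag{9}
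$$

*where the expectation is over a fresh slice $X$.*

*Proof.* In the first two steps, constants may depend on $R$, $\hat R$ and $\lambda$, but not on $M$ or $\pi$.

**(S1) Complete data.** Replace $A_\star,B_\star$ by their orthonormal polar factors, and set $\pi=1$. The expected cost $F(A,B)$ is then the minimum, over the third factor, of $f$ plus the Frobenius penalty, for a unit tensor of size $M\times M\times R$.

Work first inside the spans of the true factors. Near the point $\Theta_0$ of Proposition 2(b), use coordinates $y\in\mathcal N$ and logarithmic rescalings $c$. The penalized cost is $f(y)+\lambda\Phi(y,c)$, where $\nabla_c\Phi=0$ and $\nabla_c^2\Phi\succ0$ at $\Theta_0$.

The implicit function theorem solves $\nabla_yf+\lambda\nabla_y\Phi=0$ and $\nabla_c\Phi=0$ for small $\lambda$. The Hessian at the solution is positive definite, since its Schur complement is $\lambda\nabla_c^2\Phi+O(\lambda^2)$. By orthogonal symmetry, directions outside the spans only add copies of two fixed blocks. These are positive definite by (6) and continuity.

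Eliminating the third factor gives a point $\Theta_\lambda$ with $\nabla F=0$ and $\nabla^2F\succ0$, uniformly in $M$. Since $F$ is a fixed smooth function of inner products of columns, there are constants $c_0,\rho_0>0$ with

$$F(\Theta)\ge F(\Theta_\lambda)+c_0\|\Theta-\Theta_\lambda\|^2\qquad\text{for }\|\Theta-\Theta_\lambda\|\le\rho_0 .$$

**(S2) Missing data.** Let $\Gamma$ be the Gram matrix of the $R$ true and $\hat R$ fitted rank-one matrices under the inner product $\pi^{-1}\langle\Omega_t\odot\cdot,\cdot\rangle$. Averaging the minimum in $\ell_t$ over $\gamma_t$ gives

$$\varphi(\Gamma)=\tfrac12\mathrm{tr}\big[\Gamma_{11}-\Gamma_{12}(\Gamma_{22}+\lambda I)^{-1}\Gamma_{21}\big].$$

On positive semidefinite matrices, $\varphi$ is smooth and lies between $0$ and $\mathrm{tr}\,\Gamma$. Hence $|\varphi(\Gamma)-\varphi(\Gamma^0)|=O(\|\Gamma-\Gamma^0\|)$ whenever $\Gamma^0$ is bounded.

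Put $\nu=\sqrt{(\log M)/M}$. With probability tending to one, the true factors are within $O(\nu)$ of their polar factors, and their entries and those of $\Theta_\lambda$ are $O(\nu)$. On the ball of radius $\rho$ around $\Theta_\lambda$, any two columns in the same mode then obey $\|a\odot\tilde a\|=O(\nu)+\rho^2$.

An entry of $\Gamma$ has standard deviation at most $\|a\odot\tilde a\|\,\|b\odot\tilde b\|/\sqrt\pi$. So $\bar F:=\mathbb E\ell_t$ satisfies, throughout the ball,

$$|\bar F-F|=O\big(\nu+(\nu^2+\rho^4)/\sqrt\pi\big).$$

Take $\rho^2=c_1\sqrt\pi$ with $c_1$ small. Since $\nu^2/\pi\to0$, this error is eventually below $c_0\rho^2/4$. With $b=c_0\rho^2/8$, it follows that $\bar F\ge\bar F(\Theta_\lambda)+4b$ on the boundary sphere.

**(S3) Confinement.** Fix the instance. Choose $\rho'<\rho$ such that $\bar F\ge\bar F(\Theta_\lambda)+3b$ on the shell between the two radii. Let $\mathcal U$ be the part of the open inner ball where $\bar F<\bar F(\Theta_\lambda)+b$.

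On the ball, $\bar F$ is smooth, and $\nabla\ell_t$ is unbiased with bounded second moment. Stop the recursion when it leaves the inner ball. The martingale $\sum_t\mu_t\langle\nabla\bar F,\nabla\ell_t-\nabla\bar F\rangle$ has second moment $O(\sum_t\mu_t^2)$. The sum of squared step lengths has expectation of the same order.

By the inequalities of Doob and Markov, both are uniformly as small as desired with probability $1-\epsilon$. On that event, an exit point would lie in the shell. Taylor's formula would also bound its cost by $\bar F(\Theta[0])+b$. This is a contradiction, so no exit occurs.

Finally, at $\Theta_0$ the third factor is already the least-squares solution, and the fitted rank-one matrices are independent. The left side of (9) is therefore continuous in the unmasked Gram matrix near $\Theta_0$, where it equals the residual in (8). For small $\lambda$ and $c_1$ and large $M$, inequality (9) holds on the whole ball. ∎

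**Remark 2 (Role of the penalty).** The Frobenius penalty also makes the origin a local minimum. The trap above does not arise in that way. Its columns stay bounded away from zero as $\lambda\to0$, and it descends from a minimum of the unpenalized cost.

## VI. Concluding Summary

For every orthogonal tensor of large rank $R$, the width beyond which PARAFAC has no traps lies between $R^{d-1}/\mathrm{polylog}\,R$ and $R^{d-1}$. The obstruction extends to Gaussian factors and to incomplete streaming data. In penalized form it extends to every tensor with independent factors. A global guarantee for a narrower tracker must therefore exploit its initialization or dynamics, or permit moves that raise the cost.

The results have three limitations. They are asymptotic, and the value of $R_0$ supplied by the proof is astronomically large. They do not assert that a random initialization is likely to meet a trap. Finally, it remains open whether the unpenalized cost has traps at these widths for every tensor satisfying (A1).

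## Appendix

***Proof of Lemma 2.***

*Character sums.* The one external ingredient is Weil's bound [18, Ch. 4]; see also [14]. If $\Xi$ is a nontrivial Dirichlet character of $\mathbb F[T]$ modulo a polynomial of degree $e$, then

$$\Big|\sum_{\tau\in\mathbb F}\Xi(T+\tau)\Big|\le(e-1)\sqrt L .$$

Let $\vartheta$ generate $\mathbb K$ over $\mathbb F$, and let $\beta_1,\beta_2,\dots$ be distinct elements of $\vartheta+\mathbb F$. Their traces differ because $N$ is odd. Their minimal polynomials $q_l$, each of degree $N$, are therefore distinct.

For $c\ne0$, the map $h\mapsto\Psi(c\,\dot h(\beta_l)/h(\beta_l))$, with $\dot h$ the derivative, is a character modulo $q_l^2$. It is nontrivial, as one sees on $h\equiv1\bmod q_l$. Likewise, a nontrivial character $\varphi$ of $\mathbb K^*$ gives the nontrivial character $h\mapsto\varphi(h(\beta_l))$ modulo $q_l$. By the Chinese remainder theorem, for uniform $\tau\in\mathbb F$,

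$$
\Big|\mathbb E\,\Psi\Big(\frac{c_1}{\beta_1+\tau}+\frac{c_2}{\beta_2+\tau}\Big)\Big|\le\frac{4N}{\sqrt L},\qquad
\Big|\mathbb E\prod_{l\le4}\varphi_l(\beta_l+\tau)\Big|\le\frac{4N}{\sqrt L}, \tag{10}
$$

provided $(c_1,c_2)\ne0$ and the $\varphi_l$ are not all trivial. Put $\varepsilon=5N/\sqrt L$.

*Reduction to three modes.* It suffices to treat $P_s^{12}$ in the normalization of (1). With $r_m=s_m+p_ms_2$, that system gives

$$x_2=x_1+\Big(s_0x_1+\theta s_2+\sum_{m\ge3}i_mr_m\Big)\Big/\Delta .$$

Order the modes so that $r_3\ne0$ unless all $r_m$ vanish. The operator $P_s^{12}$ is the average of the operators $P$ obtained by freezing $i_4,\dots,i_d$. It is enough to prove the claim for each such $P$.

Eliminate $i_3$ through $\sum i_m=s_0$, and relabel $i=p_3i_1$ and $j=(1+p_3)i_2$. Then $(P\phi)(i,x)=\mathbb E_j\,\phi(j,y)$, where

$$
y=x+\alpha+\frac{s_0x+c_i}{\Delta},\qquad \Delta=\vartheta+i+j,\qquad c_i=c+\alpha'i. \tag{11}
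$$

Here $\vartheta\in\theta+\mathbb F$ and $c\in\mathbb K$ are constants, $\alpha=r_3/(1+p_3)$, and $\alpha'=r_3/(p_3+p_3^2)$. If $r_3=0$, then $c=\theta s_2$.

The operator $P$ sends a function of $j$ alone to its mean. Since $x\mapsto y$ is a bijection, $P$ also preserves the space of functions whose sum over $x$ vanishes for each $i$.

*Case 1: $s=0$.* Here $y=x$, and $P$ is the orthogonal projection onto $\mathcal Y_0$.

*Case 2: $s_0=0$ and $s\ne0$.* Now $\mathcal Y_s$ consists of the constants, and at most one $c_i$ vanishes. On the $x$-frequency $\xi\ne0$, $P$ acts up to sign as the $L\times L$ matrix with entries

$$L^{-1}\Psi\big(\xi c_i/(\vartheta+i+j)\big).$$

Its rows have squared norm $1/L$. By (10), distinct rows have inner product at most $4NL^{-3/2}$ in magnitude. The squared norm of the matrix is thus at most $\varepsilon$.

For the remaining cases $s_0\ne0$. Put

$$b=\alpha'/s_0,\qquad X=x+c_i/s_0,\qquad Y=y+c_j/s_0+\alpha+b\vartheta .$$

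Then (11) becomes

$$Y=\Lambda_\Delta(X):=z(\Delta)X+b\Delta,\qquad z(\Delta):=(\Delta+s_0)/\Delta .$$

A Fourier transform in $i$ splits $P$ into the operators

$$(P_\eta\phi)(X)=\mathbb E_\tau\,\psi(\eta\tau)\,\phi(\Lambda_{\vartheta+\tau}X),\qquad\eta\in\mathbb F .$$

For every nontrivial character $\varphi$ of $\mathbb K^*$,

$$
\big|\mathbb E_\tau\psi(\eta\tau)\varphi(z(\vartheta+\tau))\big|^2\le\mathbb E_{\tau'}\Big|\mathbb E_\tau\,\varphi\Big(\frac{z(\vartheta+\tau+\tau')}{z(\vartheta+\tau)}\Big)\Big|\le\varepsilon. \tag{12}
$$

Indeed, $\tau'=0$ contributes $1/L$, and (10) applies to every other $\tau'$. For $\tau'=s_0$ it applies with $\varphi^{\pm2}$, which are nontrivial because $Q-1$ is odd.

*Case 3: $s_0\ne0$ and $r_3=0$.* Here $b=0$, and $\mathcal Y_s$ is spanned by the indicators of $X=0$ and $X\ne0$. Both are fixed by $P$. On $X=0$, $P$ averages over $i$. On $X\ne0$, its eigenvectors are $\psi(\eta i)\varphi(X)$. The eigenvalue is zero if $\varphi$ is trivial and $\eta\ne0$. It has magnitude at most $\sqrt\varepsilon$ if $\varphi$ is nontrivial, by (12).

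*Case 4: $s_0\ne0$ and $r_3\ne0$.* Now $b\ne0$ and $\mathcal Y_s$ consists of the constants. The task is to bound $B=P_\eta P_\eta'$ on mean-zero functions. In the Fourier basis, indexed by $\xi\in\mathbb K^*$, composition with an affine map $X\mapsto zX+t$ is the operator $S_z\,\mathrm{diag}(\Psi(\xi t))$. Here $S_z$ is the permutation $\xi\mapsto z\xi$.

The operator $B$ is a signed average of such operators over the random map $h=\Lambda_{\Delta'}^{-1}\Lambda_\Delta$, where $\Delta,\Delta'$ are independent and uniform in $\vartheta+\mathbb F$. So $B$ is dominated entrywise in magnitude by $S=\mathbb E\,S_{z(\Delta)/z(\Delta')}$. By (12) with $\eta=0$, $S$ is within $\varepsilon$ of the projection onto constant vectors.

Expand $B^\ell$ using independent maps $h_1,\dots,h_\ell$, and average over their $\ell!$ orderings $o$. The sign and the multiplier of the product do not depend on $o$. Writing $t_o$ for its translation part,

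$$
B^\ell=\mathbb E[\pm S_zE],\qquad E=\mathrm{diag}\Big(\frac1{\ell!}\sum_o\Psi(\xi t_o)\Big).
$$

Since $B$ is positive semidefinite,

$$
\|B\|^{\ell+1}\le\mathbb E\|EB\|\le\mathbb E\big\||E|S\big\|\le\big(\Pr\{t_o=t_{o'}\}\big)^{1/2}+\varepsilon, \tag{13}
$$

where $o,o'$ are independent uniform orderings. The last step uses Jensen's inequality and the following fact. The mean of $E_{\xi\xi}^2$ over $\xi\ne0$ is at most its mean over all $\xi\in\mathbb K$, which is the conditional probability that $t_o=t_{o'}$.

To bound this probability, represent $\Lambda_\Delta$ and its inverse projectively by

$$
\begin{pmatrix}\Delta+s_0&b\Delta^2\\0&\Delta\end{pmatrix},\qquad
\begin{pmatrix}\Delta&b\Delta^2\\0&\Delta+s_0\end{pmatrix}.
$$

For fixed $o\ne o'$, the equation $t_o=t_{o'}$ is then polynomial, of degree at most $2\ell+1$ in the $2\ell$ variables.

This polynomial is not identically zero. Select two maps that $o$ and $o'$ place in opposite order, and make all the others the identity by setting $\Delta=\Delta'$. For $\Delta\ne\Delta'$, the map $h$ has the unique fixed point $b\Delta\Delta'/s_0$. The two selected maps can therefore be given different fixed points, and then they do not commute.

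A nonzero polynomial of degree $e$ vanishes on at most a fraction $e/L$ of a grid of side $L$ (the Schwartz–Zippel lemma). Hence (13) yields

$$\|P_\eta\|^{2\ell+2}\le\Big(\frac1{\ell!}+\frac{2\ell+1}L\Big)^{1/2}+\varepsilon$$

on mean-zero functions.

Choose $\ell=\ell(d)$ with $(\ell!)^{-1/2}<\frac12(4d)^{-2\ell-2}$, and then choose $C_d$ large. In all four cases, the norm of $P$ on $\mathcal Y_s^\perp$ is at most $1/(4d)$. ∎
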